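# Can Incomplete Information on the Discount Factors Create Cooperation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two players could not cooperate in a repeated game, even with a mediator, if their discount factors were announced. Can they cooperate when each knows only his own? For the Prisoner's Dilemma studied by Maor and Solan, we find the exact set of pairs of discount factors at which a mediator can sustain some cooperation. We then show that the answer is no if there is a common prior under which $1/(1-\lambda_i)$ has finite expectation for both discount factors $\lambda_i$. In other games the answer can be yes. We characterize the finitely supported distributions of discount factors for which it is yes in some finite game and some belief space with a common prior. Finally, we drop the common prior and assume that both players assign positive probability to the true state. In the Prisoner's Dilemma the answer remains no in finite belief spaces, whereas countable ones allow cooperation whenever both discount factors exceed $1/4$.

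## 1 Introduction

Doubt about a partner's patience is usually seen as an obstacle to cooperation. Maor and Solan (2014) measure this obstacle in the repeated Prisoner's Dilemma of Figure 1, where each player knows only his own discount factor. They characterize the events on which grim trigger strategies form an equilibrium. Mutual cooperation on these events requires both discount factors to be at least $1/3$, so with these strategies incomplete information can only reduce cooperation.

| | Defect | Cooperate |
|---|---|---|
| **Defect** | 1, 1 | 4, 0 |
| **Cooperate** | 0, 4 | 3, 3 |

*Figure 1: The stage game of Maor and Solan.*

We ask whether, with arbitrary strategies, doubt can also help. Suppose it is common knowledge that announcing the discount factors would make all cooperation impossible. Can the players cooperate as long as no announcement is made?

There is a reason to think they can. A player's incentive constraints need to hold only on average over the opponents he considers possible. An impatient player may therefore do a favor because he expects to exploit a second impatient player, who exposes himself because he takes the first to be patient.

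Private information can also serve as a mere correlation device. To exclude this effect, we give the players a mediator in the complete information benchmark. We obtain three answers.

1. **In the game of Figure 1, a common prior rules the phenomenon out.** We compute the set $\mathcal R$ of pairs of discount factors at which a mediator can sustain some cooperation. If $\mathcal R$ has prior probability zero and $\mathbf E[1/(1-\lambda_i)]<\infty$ for both players, then they always defect in every Bayesian equilibrium (Theorems 3.1 and 3.2).

2. **In other games it occurs under a common prior.** For a finitely supported distribution of discount factors, a combinatorial condition on the support determines whether it occurs in some game and some belief space (Theorem 4.2). The three pairs (high, low), (low, low), (low, high) suffice. Independent or affiliated discount factors never do.

3. **Without a common prior, the size of the belief space matters.** Suppose both players assign positive probability to the true state. In the game of Figure 1, finite belief spaces still cannot create cooperation. Countable ones can, whenever both discount factors exceed $1/4$ (Theorems 5.1 and 5.2).

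The closest work is Maor and Solan (2014) and the thesis of Maor (2010). Harrington and Zhao (2012) and Parilina and Tampieri (2023) study how privately known patience is signalled in the Prisoner's Dilemma. Their models include types who could cooperate under complete information, which is what we exclude. Kreps, Milgrom, Roberts, and Wilson (1982) create cooperation by adding types with other payoffs or behavior, while our types differ only in patience and beliefs.

Under complete information, Stahl (1991) computes the equilibrium payoffs of the Prisoner's Dilemma with equal discount factors. Lehrer and Pauzner (1999) and Haag and Lagunoff (2007) study unequal ones. Our benchmark is the extensive-form correlated equilibrium of Forges (1986), used for repeated games by Sugaya and Wolitzky (2017). We have not found the set $\mathcal R$ in this literature.

Several ideas come from elsewhere. Theorem 3.2 is in the spirit of the no-trade theorem of Milgrom and Stokey (1982). The construction for Theorem 4.2 uses geometrically declining priors, as in Rubinstein (1989), and rare costly audits, as in Rahman (2012). Theorem 5.2 relies on the gains from disagreement identified by Aumann (1974). Its types are repeatedly surprised, like those of Weinstein and Yildiz (2013).

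Section 2 sets up the model. Section 3 treats the Prisoner's Dilemma, Section 4 treats general games, and Section 5 drops the common prior. The two longer proofs are in the appendices.

## 2 The Model

A two-player game with finite action sets $A_i$ and payoffs $u_i$ is repeated infinitely often, and actions are observed. The opponent of player $i$ is $j$. The action pair at stage $t$ is $a^t$, and $h^t=(a^1,\dots,a^{t-1})$. We add constants to the payoffs so that each player's minmax value in mixed actions is $0$.

A *belief space* consists of a measurable space $\Omega$ of states and, for each player, a sub-$\sigma$-algebra $\Sigma_i$, a belief $P_i(\cdot\mid\omega)$, and a discount factor $\lambda_i(\omega)\in(0,1)$. The belief and the discount factor are $\Sigma_i$-measurable, and $P_i(E\mid\omega)=1$ whenever $\omega\in E\in\Sigma_i$. A probability $P$ on $\Omega$ is a *common prior* if each $P_i$ is a version of $P(\cdot\mid\Sigma_i)$.

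A strategy of player $i$ assigns a behavior strategy to each state, $\Sigma_i$-measurably. In a *Bayesian equilibrium*, each player at each state maximizes his subjective expectation of $\sum_t\lambda_i^{t-1}u_i(a^t)$. All private information arrives before the first stage.

**Definition 2.1.** A distribution over plays is a *mediated equilibrium at* $s=(s_1,s_2)\in(0,1)^2$ if, for every $i$, every $t$ and every $b\in A_i$,

$$
\mathbf E\Big[\sum_{r\ge t}s_i^{\,r-t}u_i(a^r)\,\Big|\,h^t,a_i^t\Big]\ \ge\ \mathbf E\big[u_i(b,a_j^t)\mid h^t,a_i^t\big].\tag{1}
$$

Here a mediator privately recommends actions, one stage at a time, and has a disobedient player minmaxed. This covers every Nash equilibrium outcome of the complete information game, with or without a correlation device.

Let $\mathcal F_i^t$ be the $\sigma$-algebra generated by $\Sigma_i$, $h^t$ and $a_i^t$. The following monotonicity argument is standard.

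**Lemma 2.2.** *Consider a Bayesian equilibrium under a common prior, and let $\beta$ be $\Sigma_i$-measurable with $\lambda_i\le\beta<1$. Then player $i$'s inequality (1) holds with $\beta$ in place of $s_i$ and with conditioning on $\mathcal F_i^t$. Likewise, a mediated equilibrium at $s$ is a mediated equilibrium at every $s'\ge s$.*

**Proof.** For $\beta=\lambda_i$, a violation would let player $i$ gain by playing $b$ at stage $t$ and a maxmin action afterwards. Put $U^t=\sum_{r\ge t}\lambda_i^{r-t}u_i(a^r)$. Averaging over $b$ according to a maxmin action gives $\mathbf E[U^t\mid\mathcal F_i^t]\ge0$ for all $t$. Both claims now follow from the identity

$$
\sum_{r\ge t}\beta^{r-t}u_i(a^r)=U^t+(\beta-\lambda_i)\sum_{r>t}\beta^{r-t-1}U^r.\qquad\blacksquare
$$

In the Prisoner's Dilemma, let $x^t$ and $y^t$ be the indicators that players 1 and 2 cooperate at stage $t$. The normalized payoffs are $3y^t-x^t$ and $3x^t-y^t$. Since $D$ is dominant, player 1's constraints say that

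$$
Z_1^t:=\sum_{r\ge t}\lambda_1^{r-t}\big(3\lambda_1y^{r+1}-x^r\big)\tag{2}
$$

has nonnegative conditional expectation. Player 2's constraints are symmetric.

## 3 Characterization of Cooperation in the Prisoner's Dilemma

We first solve the complete information benchmark. Let $\Pi_\lambda$ be the concave piecewise linear function on $[0,\infty)$ that interpolates the values $\Pi_\lambda(k)=3(\lambda+\dots+\lambda^k)$ at the integers, with $\Pi_\lambda(0)=0$. For $\lambda>1/4$ define $n(\lambda)$ by

$$\Pi_\lambda(n(\lambda))=1,$$

and put $n(\lambda)=\infty$ otherwise. Thus $n(\lambda)$ is the number of stages of cooperation that a player demands in return for one of his own. It is continuous and strictly decreasing on $(1/4,1)$, and equals $1/(3\lambda)$ for $\lambda\ge1/3$.

Next let $H_0=(3+\sqrt5)/6\approx0.873$, the larger root of $9H^2-9H+1$, and define

$$
\nu(H)=\begin{cases}3H,& H\le H_0,\\[2pt] 2+\dfrac{2H-1}{H(4-3H)},& H>H_0.\end{cases}
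$$

This will be the number of stages that the more patient player can offer. Note that $\nu(H)<3$ for all $H<1$. Set

$$
\mathcal R=\big\{s\in(0,1)^2:\ n(\min\{s_1,s_2\})\le\nu(\max\{s_1,s_2\})\big\}.
$$

**Theorem 3.1.** *The game of Figure 1 has a mediated equilibrium at $s$ in which $C$ is played with positive probability if and only if $s\in\mathcal R$.*

The boundary of $\mathcal R$ passes through $(1/3,1/3)$. Against a partner with discount factor $2/3$, a player needs only $(\sqrt{21}-3)/6\approx0.264$. As the partner's discount factor tends to 1, the requirement falls to the number $\lambda_*\approx0.253$ defined by $n(\lambda_*)=3$.

Outside $\mathcal R$, incomplete information adds nothing.

**Theorem 3.2.** *In the game of Figure 1, consider any belief space with a common prior $P$ such that $\mathbf E[1/(1-\lambda_i)]<\infty$ for $i=1,2$. If $P((\lambda_1,\lambda_2)\in\mathcal R)=0$, then in every Bayesian equilibrium both players almost surely defect at all stages.*

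The integrability assumption makes ex ante payoffs finite. We do not know whether it can be dropped. The difficulty in the proof is that the complement of $\mathcal R$ is not convex, and a player need not know which part of it contains the true state. We weight each player's constraints using only his own discount factor and the observed play, so that the weighted sum is negative at every pair outside $\mathcal R$. Appendix A carries this out, and also proves the "only if" part of Theorem 3.1.

**Proof of the "if" part of Theorem 3.1.** Let $s=(L,H)\in\mathcal R$ with $L\le H$. Then $H\ge1/3$, since otherwise $n(L)>1>\nu(H)$. By Lemma 2.2 we may lower $L$ until $n(L)=\nu(H)$.

The mediator concatenates independent blocks drawn from the table below. Player 1's action is written first, and $k$ counts player 2's cooperations in the block. We put $\rho=1/(3H)$, with $q=\nu(H)-1$ in the first case and $q=\nu(H)-2$ in the other two.

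| Block | $k$ | $H\le\frac23$ | $\frac23<H\le H_0$ | $H>H_0$ |
|---|---|---|---|---|
| $DC,CD$ | 1 | $1-q$ | 0 | 0 |
| $DC,CC$ | 2 | $q(1-\rho)$ | $\rho$ | $1-q$ |
| $DC,DC,CD$ | 2 | $q\rho$ | $1-q-\rho$ | 0 |
| $DC,DC,CC$ | 3 | 0 | $q(1-\rho)$ | $q(1-\rho)$ |
| $DC,DC,DC,CD$ | 3 | 0 | $q\rho$ | $q\rho$ |

The entry $1-q-\rho$ is nonnegative because $H\le H_0$ in that column.

In each case $k$ has mean $n(L)$ and is supported on two consecutive integers, so $\mathbf E[\Pi_L(k)]=1$. Each cooperation of player 1 is therefore exactly repaid by the next block. The expectation of (2) is zero when he is told $C$, and hence nonnegative when he is told $D$.

For player 2, consider the term $3Hx^{t+1}-y^t$. It vanishes when he is told $D$. Let $\xi_m$ be its expectation when he is told $C$ at the $m$-th stage of a block:

$$\xi_m=3H\,\Pr(\text{the block has length }m+1\mid k\ge m)-1.$$

In the first two cases this probability is $\rho$, so every $\xi_m$ is zero. In the third case

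$$\xi_1=3H(1-q)-1,\qquad \xi_2=q(3H-1)-1,\qquad \xi_3=0.$$

The definition of $\nu$ gives $\xi_1+H\xi_2=0$, and $H>H_0$ gives $\xi_2\ge0$. Thus a whole block contributes zero in expectation, and every remainder of a block contributes a nonnegative amount. $\blacksquare$

## 4 General Two-Player Repeated Games

Let $\mu$ be a distribution on $(0,1)^2$ with finite support $S$. Call two points of $S$ *adjacent* if they have the same first coordinate or the same second coordinate. The connected classes of this relation are the *components* of $S$. Both players always know the component of the true pair.

**Definition 4.1.** A component $K$ is *capped* if some $s\in S$ satisfies $s_i\ge\max_{s'\in K}s_i'$ for both $i=1,2$.

**Theorem 4.2.** *Let $\mu$ be a distribution on $(0,1)^2$ with finite support $S$.*

*(a) Suppose all components are capped. In every finite two-player game, and every belief space with a common prior under which $(\lambda_1,\lambda_2)$ has distribution $\mu$, the distribution of play in a Bayesian equilibrium is a convex combination of mediated equilibria at points of $S$.*

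*(b) Suppose a component $K$ is not capped, and let $\varepsilon\in(0,1)$ and $N_0\in\mathbb N$. There are a $7\times7$ game, and a countable belief space with a common prior under which $(\lambda_1,\lambda_2)$ has distribution $\mu$, with the following properties.*

- *(i) At every $s\in S$, the only mediated equilibrium repeats a single action pair, whose payoff is the minmax payoff $(0,0)$.*
- *(ii) There is a pure Bayesian equilibrium in which, conditional on any $s\in K$, with probability at least $1-\varepsilon$ both players receive positive payoffs in each of the first $N_0$ stages.*

Incomplete information can therefore create cooperation, in some game and some belief space with a common prior, exactly when a component is uncapped. If the discount factors are independent or affiliated, then $S$ is closed under coordinatewise maxima and (a) applies.

**Proof of (a).** Let $s$ cap the component $K$. Up to a null set, the event $\{(\lambda_1,\lambda_2)\in K\}$ belongs to both $\Sigma_1$ and $\Sigma_2$. Apply Lemma 2.2 with $\beta=s_i$ on this event, and average over player $i$'s information. The distribution of play conditional on the event then satisfies (1) at $s$. $\blacksquare$

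Part (b) is proved in Appendix B. The smallest case shows how it works.

**Example 4.3.** Let $S=\{(H,L),(L,L),(L,H)\}$ with $L<H$. Its single component is not capped.

In the game we construct, one player gives and the other takes. The taker can steal, and only the chance of a costly audit deters him. An auditor is rewarded by becoming the next taker. Honest taking repays an audit for type $H$, but type $L$ must expect to steal. Under complete information no giver tolerates likely theft, so type $L$ never audits. His opponent then cannot be trusted as a taker, and so has no reason to audit either.

Under incomplete information, arrange that after an audit by player 1 the pair $(H,L)$ is much likelier than $(L,L)$, which is much likelier than $(L,H)$. Let theft occur only at $(L,L)$. The impatient player 1 then expects to steal, while both types of player 2 feel safe. An audit by player 2 must reverse this ranking. A common prior permits repeated reversals because audits are rare.

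With $L=0.3$ and $H=0.4$, the set $S$ is disjoint from $\mathcal R$. The same distribution thus creates cooperation in one game and cannot do so in the Prisoner's Dilemma.

## 5 Additional Results: Beliefs without a Common Prior

Maor and Solan do not require a common prior, so we now drop it and return to Figure 1. Call a finite or countable belief space *non-deluded* if $P_i(\{\omega\}\mid\omega)>0$ for all $i$ and $\omega$.

### 5.1 Finite Belief Spaces

**Theorem 5.1.** *In the game of Figure 1, consider a finite non-deluded belief space in which no state has discount factors in $\mathcal R$. In every Bayesian equilibrium, both players always defect at every state.*

**Proof.** Let $\Omega(h)$ be the set of states at which the history $h$ has positive probability. Call $h$ *live* if, at some state in $\Omega(h)$, cooperation follows $h$ with positive probability. Suppose a live history exists, and choose one, $h_0$, with $\Omega_0=\Omega(h_0)$ minimal. Every live extension $h$ of $h_0$ has $\Omega(h)=\Omega_0$. We consider only extensions of $h_0$.

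Call an action *common* at a live $h$ if it has positive probability there at every state in $\Omega_0$. If $(h,a)$ is live, both actions in $a$ are common. If a player chooses $C$ at $h$ with positive probability at some state in $\Omega_0$, then he considers $h$ possible and must expect repayment. Some continuation of his $C$ is therefore live, so $C$ is common. In particular, $C$ is common whenever $D$ is not.

Fix $\omega\in\Omega_0$. At a live $h$, let $V_i(h)\ge0$ be the continuation payoff that player $i$ expects at $\omega$, and let $p_j(h)$ be the mixed action he expects from $j$. Put $V_i=0$ at histories that are not live. For every common action $a_i$, optimality gives

$$
V_i(h)=\sum_{a_j}p_j(h)(a_j)\big[u_i(a)+\lambda_iV_i(h,a)\big].
$$

If $a_i=C$, it also gives $\lambda_i\sum_{a_j}p_j(h)(a_j)V_i(h,a)\ge1$.

Let $\pi_j(h)=p_j(h)$ if $D$ is common for $j$, and let $\pi_j(h)$ be the pure action $C$ otherwise. The support of $\pi_j(h)$ is the set of common actions of $j$. When $D$ is not common for $j$, we have $V_i(h,a_i,D)=0$. Hence replacing $p_j$ by $\pi_j$ can only raise the two sums above.

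Start at $h_0$, let the players use $\pi_1$ and $\pi_2$ independently at live histories, and let them defect elsewhere. By iteration, the continuation payoffs $W_i$ of this process satisfy $W_i\ge V_i\ge0$. Whenever $a_i=C$ is used, we therefore have $\lambda_i\sum_{a_j}\pi_j(h)(a_j)W_i(h,a)\ge1$. The process is thus a mediated equilibrium at $(\lambda_1(\omega),\lambda_2(\omega))$.

Every live extension of $h_0$ has positive probability under this process, so $C$ is played with positive probability. This contradicts Theorem 3.1. $\blacksquare$

### 5.2 Countable Belief Spaces

A player with $\lambda_i<1/4$ never finds cooperation worthwhile, because $3\lambda_i/(1-\lambda_i)<1$. Above this bound, infinitely many types remove every restriction on finite play.

**Theorem 5.2.** *Let $\lambda_1,\lambda_2\in(1/4,1)$. The game of Figure 1 has a countable non-deluded belief space with these discount factors at all states, and a pure Bayesian equilibrium in which every finite history is played at some state.*

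**Proof.** A type is a finite history, and a state is a pair of types. After a proper prefix of $h$, type $h$ plays his part of the next entry of $h$. After any other history he plays $D$. At the state $(h,h)$ the play begins with $h$.

Choose $N$ with $\Pi_{\lambda_i}(N)>1$ for both players. For a type $h=(a^1,\dots,a^m)$ of player $i$ and $t\le m$, define $h[t]$ as follows. Take the first $t$ entries of $h$, reverse player $j$'s action at stage $t$, and append $N$ stages in which $i$ defects and $j$ cooperates.

Fix a small $\epsilon<1/8$. Type $h$'s belief about the opponent is proportional to the following weights: $\epsilon^{m+1+|g|}$ on every type $g$, and an additional $\epsilon^t$ on each $h[t]$. This belief has full support.

After the proper prefix of $h$ of length $t-1$, the types $h[r]$ with $r<t$ have been excluded, and $h[t]$ has posterior probability at least $1-4\epsilon$. Against $h[t]$, conforming beats deviating at this stage by at least $\Pi_{\lambda_i}(N)-1>0$. Conforming is therefore optimal for small $\epsilon$, uniformly in $h$ and $t$.

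At any other history $k$ that he reaches, type $h$ is to defect forever. Playing $C$ costs 1, and can be repaid only by types that extend $k$, prescribe $C$ for him next, and have length at least $|k|+2$. No $h[t]$ is such a type. Their total weight, relative to that of the type $k$, is at most $\sum_{l\ge2}(4\epsilon)^l\le32\epsilon^2$. For small $\epsilon$ the deviation is unprofitable. $\blacksquare$

When both discount factors equal $0.3$, for example, Theorems 3.2 and 5.1 show that this construction needs both inconsistent beliefs and infinitely many states.

## Appendix A: Proof of Theorem 3.2

We use only the inequalities $\mathbf E[Z_i^t\mid\mathcal F_i^t]\ge0$. With trivial $\Sigma_i$, the argument also proves the "only if" part of Theorem 3.1.

By Lemma 2.2 we may replace $\lambda_i$ by $\max\{\lambda_i,\lambda_*\}$. The pair remains outside $\mathcal R$, because $\nu<3=n(\lambda_*)$.

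**Step 1: Weights.** A player with discount factor $\lambda$ uses the following weights $m^t$.

- If $\lambda\le H_0$, put $n=n(\lambda)$ and $m^t=\lambda^{t-t_0}/(3\lambda^{\lceil n\rceil}\sqrt n)$, where $t_0\le t$ is the last stage at which he cooperated. Put $m^t=0$ if there is no such stage.
- If $\lambda>H_0$, put $c=\lambda(4-3\lambda)$ and $m^t=w^t/(c\sqrt{\nu(\lambda)})$, where $w^t=1$ if the opponent cooperated at stage $t-1$, and $w^t=\lambda$ otherwise.

The weights of player $i$ are $\mathcal F_i^t$-measurable, are bounded by an absolute constant $M_0$, and satisfy $m^{t+1}\ge\lambda m^t$. For a play with finitely many cooperations, define

$$
\Phi_1=\sum_tm_1^t(3\lambda_1y^{t+1}-x^t),\qquad \Phi_2=\sum_tm_2^t(3\lambda_2x^{t+1}-y^t).
$$

Let $X=\sum_tx^t$ and $Y=\sum_ty^t$.

**Step 2: A pathwise inequality.** We show that each pair $s\in[\lambda_*,1)^2\setminus\mathcal R$ has an $\epsilon(s)>0$ such that, for all such plays,

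$$\Phi_1+\Phi_2\le-\epsilon(s)(X+Y).\tag{3}$$

By symmetry let $s=(L,H)$ with $L\le H$. Then $L<1/3$. Write $n=n(L)$.

Each stage $t$ with $x^t=1$ opens a *cycle*. It consists of the stages from $t+1$ through player 1's next cooperation, or of all later stages if there is none. Let $k$ be the number of cooperations of player 2 in the cycle. Then $\Phi_1$ is the sum over cycles of $\varphi/\sqrt n$, where

$$
\varphi=\frac{3\sum_{r\text{ in the cycle}}L^{r-t}y^r-1}{3L^{\lceil n\rceil}}\le\frac{\Pi_L(k)-1}{3L^{\lceil n\rceil}}\le k-n.
$$

The last inequality is the concavity of $\Pi_L$. Hence $\Phi_1\le(Y-nX)/\sqrt n$.

*Suppose $H\le H_0$.* In the same way $\Phi_2\le(X-n'Y)/\sqrt{n'}$, where $n'=n(H)$. We have $nn'>1$: either $H\ge1/3$ and $n>3H=1/n'$, or both numbers exceed 1. Then (3) follows from

$$
\Phi_1+\Phi_2\le-\big(\sqrt{nn'}-1\big)\big(X/\sqrt{n'}+Y/\sqrt n\big).
$$

*Suppose $H>H_0$.* Write $\nu=\nu(H)$, so that $2<\nu<n\le3$. We distribute the terms of

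$$c\sqrt\nu\,\Phi_2=\sum_tw^t(3Hx^{t+1}-y^t)$$

among the same cycles. Each cycle receives its own $y$-terms and the $x$-term of the cooperation that closes it. The last cycle, which is infinite, receives instead the $x$-term of player 1's first cooperation.

The $x$-term of a cycle is at most $3H$, and at most $3H^2$ if the cycle has three or more stages. A cooperation of player 2 contributes $-1$ at the first stage of a cycle, and $-H$ elsewhere, including outside all cycles. Let $\psi$ be the total received by the cycle opened at $t$. There are three cases.

1. If $y^{t+1}=1$ and $k=2$, then $\varphi\le2-n$ and $\psi\le2H-1=c(\nu-2)$.

2. If $y^{t+1}=1$ and $k\ge3$, then $\varphi\le3-n+L(k-3)$ and
$$\psi\le3H^2-1-H(k-1)=c(\nu-3)-H(k-3).$$

3. Otherwise $y^{t+1}=0$ or $k\le1$, so $\sum_rL^{r-t}y^r\le L$. Here $\psi\le H(3-k)$, and $\Pi_L(n)=1$ gives
$$\varphi\le\frac{3L-1}{3L^3}=2-n-\frac1L\le-(n+1).$$

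Note that $L<1/3$, that $1/2<H/c<1$, and that $z\mapsto k/\sqrt z-\sqrt z$ is strictly decreasing. In cases 1 and 2 it follows that

$$
\frac{\varphi}{\sqrt n}+\frac{\psi}{c\sqrt\nu}\le-(\sqrt n-\sqrt\nu)-\frac{\max\{k-3,0\}}{6\sqrt\nu}.
$$

In case 3 we use $(n+1)/\sqrt n\ge(\nu+1)/\sqrt\nu$, and the same sum is at most $-(\nu-2+k/2)/\sqrt\nu$. Every cycle thus contributes at most $-\epsilon(1+k)$ for some $\epsilon>0$ depending only on $s$. Adding the cooperations of player 2 outside all cycles gives (3).

**Step 3: Expectations.** Let $\Phi_i^N$ be the value of $\Phi_i$ when the play is replaced by mutual defection after stage $N$. Since $3\lambda_1y^{t+1}-x^t=Z_1^t-\lambda_1Z_1^{t+1}$,

$$
\Phi_1^N=m_1^1Z_1^1+\sum_{t=2}^N(m_1^t-\lambda_1m_1^{t-1})Z_1^t-\lambda_1m_1^N\big(Z_1^{N+1}+3y^{N+1}\big).
$$

All terms are integrable, and all but the last have nonnegative expectation. The same holds for player 2, so

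$$
\mathbf E\big[-\Phi_1^N-\Phi_2^N\big]\le3M_0\,\mathbf E\Big[\sum_{r>N}\big(\lambda_1^{r-N}y^r+\lambda_2^{r-N}x^r\big)\Big].
$$

The right side is bounded in $N$ by the integrability assumption. By (3) and Fatou's lemma, the number of cooperations is almost surely finite. Dominated convergence then shows that the right side tends to 0. A second use of (3) and Fatou's lemma shows that the number of cooperations is almost surely zero. $\blacksquare$

## Appendix B: Proof of Theorem 4.2(b)

**Step 1: The game.** Put $H_i=\max_{s\in K}s_i$. Since $K$ is not capped, every $s\in S$ has $s_i<H_i$ for some $i$. Let $\underline\lambda$ and $\bar\lambda$ be the smallest and largest discount factors in $S$, and let $g(\lambda)=\lambda/(1-\lambda)$.

Choose $\kappa_i$ slightly below $g(H_i)$, and then $\gamma\in(0,1)$ small, so that with $\bar\gamma=\gamma/(1-\bar\lambda)$,

$$
\gamma+(1+\gamma)g(s_i)<\kappa_i\ \text{ whenever } s\in S,\ s_i<H_i,\qquad \bar\gamma<\kappa_i<g(H_i)-\bar\gamma.\tag{4}
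$$

Choose $N\ge N_0$ and $J>1+12g(\bar\lambda)$ so that

$$
v_i:=\min\{H_i+\dots+H_i^N,\ \underline\lambda J\}>\kappa_i+\bar\gamma.
$$

Let $B=J/(1-\bar\lambda)$, which bounds all continuation payoffs from above. Choose $M>\max_i\kappa_i$ so that $\delta:=B/M\le\min\{1/3,\gamma/J\}$. A constant $F>0$ is fixed in Step 4.

Each player can opt out ($\mathsf O$), take ($\mathsf T^c$), give ($\mathsf G^c$), or audit ($\mathsf A^c$), where $c\in\{0,1\}$ is a label. With $c'=1-c$, player $i$'s payoffs are as follows. His own action is the row.

| | $\mathsf O$ | $\mathsf T^c$ | $\mathsf T^{c'}$ | $\mathsf G^c$ | $\mathsf G^{c'}$ | $\mathsf A^c$ | $\mathsf A^{c'}$ |
|---|---|---|---|---|---|---|---|
| $\mathsf O$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $\mathsf T^c$ | $-M$ | $-M$ | $-M$ | $1$ | $J$ | $1$ | $-F$ |
| $\mathsf G^c$ | $-M$ | $\gamma$ | $-M$ | $-M$ | $-M$ | $-M$ | $-M$ |
| $\mathsf A^c$ | $-M$ | $\gamma-\kappa_i$ | $-M$ | $-M$ | $-M$ | $-M$ | $-M$ |

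The pair $(\mathsf O,\mathsf O)$ is a one-shot equilibrium, and both minmax values are 0.

**Step 2: Complete information.** Consider a mediated equilibrium at $s\in S$. Continuation payoffs are nonnegative. Hence, given the history and a player's recommendation, he receives $-M$ at the current stage with probability at most $\delta$. A player receives $J$ only when his opponent receives $-M$. Given any history, his expected stage payoff is therefore at most $1+\delta J\le1+\gamma$.

*Claim: if $i$ never audits, then $j$ never takes and $i$ never gives.* Fix a history. Let $x$ be the probability that $j$ takes and $y$ the probability that $i$ gives. Let $a$ and $b$ be the probabilities that both events occur with equal and with unequal labels, respectively. Then

$$x-a-b\le\delta x,\qquad b\le y-a\le\delta y.$$

Since $\delta\le1/3$, these imply $y\le3a/2$, $b\le a/2$ and $x\le3a$. By switching his label whenever he takes, $j$ gains $(J-1)(a-b)\ge(J-1)x/6$ at this stage. By (1), this is at most his future payoff on that event, which is at most $2g(\bar\lambda)x$. The choice of $J$ forces $x=0$, and then $y=0$. This proves the claim.

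Now pick $i$ with $s_i<H_i$. By the first part of (4), an audit gives him a negative continuation payoff, so he never audits. By the claim $j$ never takes, so $j$'s stage payoffs are at most $\gamma$. Since $\bar\gamma<\kappa_j$, player $j$ never audits either. Applying the claim to both players leaves only $(\mathsf O,\mathsf O)$. This proves (i), whatever the value of $F$.

**Step 3: The belief space and the strategies.** Each $s\in S\setminus K$ is represented by one commonly known state of probability $\mu(s)$, at which both players always opt out.

View each $s\in K$ as an edge joining the vertices $(1,s_1)$ and $(2,s_2)$ of a connected bipartite graph. Let $d_i(s)\le|K|$ be the distance from the root $(i,H_i)$ to the farther endpoint of $s$. Edges at the root have $d_i=1$. At a vertex at distance $d\ge1$ from the root, all edges have $d_i\in\{d,d+1\}$, and at least one has $d_i=d$. The distance $d$ is even for player $i$'s vertices and odd for player $j$'s.

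Play is divided into phases $p=1,2,\dots$. In odd phases player 1 is the *taker* and player 2 the *giver*. In even phases the roles are reversed. Each player has an *exit phase* $e_i$ in which he is the giver, so $e_1$ is even and $e_2$ is odd. Put $e=\min\{e_1,e_2\}$ and $e'=\max\{e_1,e_2\}$.

For a small $\theta>0$, let $\eta=\theta^{|K|+1}$. The prior probability of $(s,e_1,e_2)$ is

$$
\begin{cases}\eta^{e}\,2^{-e'}\,\theta^{d_i(s)}&\text{if }e\ge2,\text{ where }i\text{ is the taker of phase }e,\\ z_s\,2^{-e'}&\text{if }e=1.\end{cases}
$$

The number $z_s$ makes the total for $s$ equal to $\mu(s)$. For small $\theta$ we have $0<z_s\le3$ and $P(e=1\mid s)\ge1-\varepsilon$. Call the state a *theft state* if $e\ge2$ and the exponent $d_i(s)$ is even.

The state also includes, for each $p\le e'$, an audit time $\tau_p\in\{1,\dots,N\}$ and a vector of labels $c_p\in\{0,1\}^N$. These are uniform and independent. Put $\tau_0=1$. Player $i$ learns $s_i$, $e_i$, and the following data for each phase $p\le e_i$.

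- If he is the giver, he learns $\tau_p$ and $c_p$.
- If he is the taker, he learns one label $\ell_p$. It equals $c_p(\tau_{p-1})$, except that it is reversed when $p=e$ and the state is a theft state.

Given $(s,e_1,e_2)$, these data are uniform and independent of the opponent's audit times. They reveal nothing about $s_j$, $e_j$, or those times.

A phase ends when the giver audits. A history is *regular* if two conditions hold. At every stage, the taker took and the giver gave or audited, with equal labels. Also, no phase has had $N$ stages without an audit.

Player $i$ opts out at irregular histories and in phases $p>e_i$. Otherwise, at the $m$-th stage of phase $p$, he plays as follows.

- As taker he plays $\mathsf T^{\ell_p}$.
- As giver he uses the label $c_p(l)$, where $l$ is the actual length of the preceding phase ($l=1$ if $p=1$). He audits if $p<e_i$ and $m=\tau_p$, and gives otherwise.

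Thus every phase before $e$ ends in an audit. In a theft state, phase $e$ has one stage, in which the taker receives $J$. In other states it has $N$ stages, with payoff 1 to the taker and $\gamma$ to the giver. The players then opt out forever. The event $e=1$ gives the payoffs required in (ii).

**Step 4: Three estimates.**

*(E1) Let $i$ be the giver. Given $s_i$, $e_i$ and $e_j>e_i$, a theft state has probability at most $|K|\theta$.*

For $e_i=1$ there is no theft. Otherwise, $i$'s vertex is at an odd distance $d$ from $j$'s root. Its theft edges carry the factor $\theta^{d+1}$, and at least one of its edges carries $\theta^d$.

*(E2) Let $i$ be the taker of phase $p$, with $2\le p<e_i$. Given $s_i$, $e_i$ and $e_j\ge p$, the following has probability at least $1-3|K|\theta$: $e_j=p$, and the state is a theft state exactly when $s_i\ne H_i$.*

For each $s$, the event $e_j=p$ has weight $\eta^p2^{-e_i}\theta^{d_i(s)}$. For $\eta\le1/2$, the event $e_j>p$ has weight at most $2\eta^{p+1}2^{-e_i}$. So $e_j>p$ has conditional probability at most $2|K|\theta$. If $s_i=H_i$, none of $i$'s edges is a theft edge. Otherwise his vertex is at an even distance $d\ge2$ from his root. At least one of its edges is a theft edge, with factor $\theta^d$, and its non-theft edges carry $\theta^{d+1}$.

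*(E3) Let $i$ be the taker of phase $p\le e_i+1$. Given $s$, $e_i$ and $e_j\ge p$, the event $e_j>p$ has probability at least $\alpha:=\eta^3\theta^{|K|}/7$.*

Compare the weight of $e_j=p+2$ with that of $e_j=p$. The ratio is $1/4$ if $p=e_i+1$. It is at least $\eta\theta^{|K|}/2$ if $2\le p=e_i-1$, and equals $\eta^2$ if $2\le p\le e_i-3$. It is at least $\eta^3\theta^{|K|}/6$ if $p=1$.

Fix $\theta$ small enough for the requirements above, and so that

$$
|K|\theta\le\tfrac12,\qquad \gamma(1-|K|\theta)\ge M|K|\theta,\qquad (1-3|K|\theta)v_i>\kappa_i+\bar\gamma.
$$

Then choose $F>2NB/\alpha$.

**Step 5: Incentives.** We first bound the payoff from conforming. A taker receives at least 1 at each stage. A stage of giving has nonnegative expected payoff, by (E1). A prescribed audit, together with the next phase, yields more than $\bar\gamma$ in expectation, by (E2). The remaining play splits into such pieces. Conforming therefore yields at least 0 at every history reached, and more than $\bar\gamma$ at a prescribed audit.

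Now consider a player's first deviation. At an irregular history the opponent opts out forever, so no deviation helps. At a regular history, opting out or choosing an action of the wrong role yields at most 0 and makes the history irregular. Four deviations remain.

*The taker switches his label.* At the $m$-th stage of phase $p$, the event $\{e_j>p,\ \tau_p=m\}$ implies everything he has observed so far in the phase. By (E3), its conditional probability is at least $\alpha/N$. On this event the deviation pays $-F$. His total is at most $B-F\alpha/N<0$.

*The giver switches his label.* By (E1) he receives $-M$ with probability at least $1/2$. His total is at most $B-M/2<0$.

*The giver audits, with his prescribed label, when he should give.* His current payoff is negative. If the history remains regular, phase $p+1$ begins, and the opponent uses the label $c_{p+1}(m)$, where $m$ is the stage of the audit within phase $p$. Either $p=e_i$ or $m\ne\tau_p$. Hence this label is uniform and independent of the deviator's information, and of whether the opponent now audits.

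By (E3), the opponent audits at the first stage of the new phase with probability at least $\alpha/N$. Taking at that stage therefore yields a total of at most $B-F\alpha/(2N)<0$. Any other action yields at most 0 and makes the history irregular. The deviation has negative value.

*The giver gives, with his prescribed label, when he should audit.* He receives at most $\gamma$ per stage while the phase lasts. A later audit in this phase has negative value, by the preceding argument. His total is at most $\bar\gamma$, which is less than conforming yields.

No deviation is profitable, and (ii) follows. $\blacksquare$
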